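# Near-Optimal Decompositions of Monolithic Processes with Bounded Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laveaux and Willemse call a decomposition of a monolithic process valid when its components, placed in a synchronisation context, are strongly bisimilar to the process. They measure it by the number of states and transitions of the components, without counting the context. We determine the worst-case optimum for this measure. For processes with $N$ states, at most $b\ge2$ transitions per state and a bounded number of distinct actions, the optimal size of two components is
$$\sqrt N\cdot 2^{\sqrt{\log b\,\log N}}$$
up to polylogarithmic factors. The lower bound holds for every context and every encoding of the states. Both bounds extend to any fixed number of components, and to the trade-off between the size of the components and that of their composition. The cleave of Laveaux and Willemse needs size $\Omega(N)$ in the worst case. Our general construction uses a large context, but we also give an explicit process for which every cleave has a component of size at least $N$, while size $N^{1/2+o(1)}$ is attainable in the cleave's own context.

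## 1 Introduction

Before the mCRL2 toolset analyses a specification, it rewrites the specification into a single linear process equation. The parallel structure on which compositional minimisation depends is lost in this step. Laveaux and Willemse [7] proposed to recover such a structure from the equation itself. Their *cleave* distributes the parameters over two components, which exchange the values they need by synchronisation. They prove that a cleave is a valid decomposition, also after it has been strengthened with state invariants.

In their experiments the components are sometimes far smaller than the original state space, and sometimes larger. This leaves open whether a poor result should be blamed on the process or on the technique. If a process has $N$ inequivalent states, then one of two components must have at least $\sqrt N$ states. For bounded branching, size $O(N)$ is trivially sufficient.

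In this paper we locate the optimum between these extremes. We consider processes with at most $b\geq 2$ transitions per state and at most $c\ge 2b$ distinct multi-actions, for constants $b$ and $c$. Logarithms have base two. For two components the results are as follows.

| Decompositions admitted | Worst-case size of the larger component |
|---|---|
| Cleaves, with or without invariants | $\Omega(N)$ |
| All valid decompositions | $\sqrt N\cdot2^{\sqrt{\log b\log N}}$, up to polylogarithmic factors |
| Valid modulo divergence-preserving branching bisimilarity | $\Theta(\sqrt{N\log N})$ |

The second row is the main result. Its upper bound represents a state by hash values collected during the last few steps, so that a transition changes only a small part of the representation. Its lower bound shows that, for a random process, nothing does substantially better. In fact, every valid decomposition of such a process into a fixed number of components is matched by one of ours, up to polylogarithmic factors, in the size of the largest component and of the composition simultaneously.

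As in [7], the context is not counted. This makes the lower bound stronger, and it makes the general upper bound an existence result, because the context we construct is large. We show that the cleave's form of synchronisation cannot achieve that bound in general. It is not the only cause of the gap, however. For an explicit process with three summands, our construction works in the context of the cleave and improves on every cleave by a factor $N^{1/2-o(1)}$.

**Related Work.** The cleave was developed further in [8], and extended to branching bisimulation minimisation in [3]. Al Duhaiby and Groote [1] split a transition system along a partition of its alphabet, with components that are larger than the original. Teren, Cortadella and Villa [11] extract synchronising state machines from a transition system. These works address correctness and practical performance. We know of no earlier worst-case bounds for valid decompositions beyond the trivial ones above.

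Several of our ingredients have precedents. Representing one state by many is the state splitting of Hartmanis and Stearns [6]. Recovering a state from recent inputs and outputs is the idea behind finite-memory machines [4]. Size trade-offs for redundant simulation have been proved for universal processor networks [9], in a different model. Finally, a graph that contains all $N$-vertex graphs of maximum degree $\Delta\ge3$ as subgraphs needs $\Theta(N^{2-2/\Delta})$ edges [2]. Our problem resembles this one with bisimilarity in place of isomorphism, and the polynomial overhead then disappears.

**Outline.** Section 2 fixes the model. Section 3 gives the construction and Section 4 the matching lower bound. Section 5 compares both with the cleave, and Section 6 treats branching bisimilarity. We conclude in Section 7. Two longer proofs are given in the appendices.

## 2 Preliminaries

### 2.1 Transition Systems and Operators

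A *multi-action* is a finite multi-set of actions $a(v)$, where $a$ is a label and $v$ a data value. We write $\alpha|\beta$ for the sum of two multi-actions and $\tau$ for the empty one. Labelled transition systems (LTSs) have an initial state and carry multi-actions on their transitions. We always restrict them to their reachable part.

The *size* $|P|$ of an LTS is its number of states plus its number of transitions. An LTS is *$(b,c)$-bounded* if every state has at most $b$ outgoing transitions and at most $c$ distinct multi-actions occur. Unless stated otherwise, bisimilarity means strong bisimilarity. An LTS is *minimal* if no two of its states are bisimilar.

We use the operators of [7], for which bisimilarity is a congruence.

- In $P\parallel Q$ one operand moves alone, or both move and their multi-actions are added.
- $\Gamma_C$ replaces $a_1(v)|\dots|a_j(v)$ by $a(v)$, for each rule $a_1|\dots|a_j\to a$ in $C$.
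- $\nabla_A$ keeps the transitions whose multi-set of labels belongs to $A$.
- $\tau_I$ erases the actions whose label belongs to $I$.

### 2.2 Decompositions

A linear process equation (LPE) describes an LTS whose states are valuations of its parameters. It is a sum of *summands*, each with a condition, a multi-action and an update.

**Definition 1.** LTSs $P_1,\dots,P_k$ are a *valid decomposition* of $P$ if $P$ is bisimilar to $\mathsf C[P_1\parallel\dots\parallel P_k]$ for a context $\mathsf C$ built from $\Gamma$, $\nabla$ and $\tau$. The latter LTS is the *composition*.

In [7, Definition 10] each component is an LPE over a subset of the original parameters, and the subsets may overlap. A finite LTS can be written as an LPE, with one summand per transition, over any parameters that have enough valuations. The components we construct have fewer states than $P$, so they meet that definition too.

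Throughout, $b\ge2$ and $c$ are constants and $N$ is sufficiently large. We put
$$\Sigma=\{1,\dots,b\},\qquad n=\log N,\qquad \lambda=\sqrt{n\log b},\qquad R=\lceil3\sqrt n\rceil .$$
Let $L_0=\lceil\sqrt{n/\log b}\,\rceil$. Since $N^{1/L}b^L=2^{n/L+L\log b}$, we have
$$N^{1/L}b^L\ge4^\lambda\ \text{ for all }L>0,\qquad N^{1/L_0}b^{L_0}\le b\,4^\lambda. \tag{1}$$

## 3 Window Decomposition

### 3.1 Projections

Suppose that the states of an LTS are $k$-tuples. The *$j$-th projection* of a transition $x\xrightarrow{\alpha}x'$ is the triple $(x_j,\alpha,x'_j)$. Many transitions can have the same projection, and a component needs to contain it only once.

**Lemma 1.** Let $\mathcal M$ be a finite LTS whose states are $k$-tuples. It has a valid decomposition whose composition is isomorphic to $\mathcal M$, and in which $P_j$ has the $j$-th coordinates as states and one transition for each $j$-th projection.

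*Proof.* For each $j$-th projection $e=(x_j,\alpha,x'_j)$ take a fresh label $s_{j,e}$. Give $P_j$ a transition from $x_j$ to $x'_j$, labelled $\alpha|s_{1,e}$ if $j=1$ and $s_{j,e}$ otherwise. For each $\alpha$-transition of $\mathcal M$, with projections $e_1,\dots,e_k$, put the multi-set of labels of $\alpha|s_{1,e_1}|\dots|s_{k,e_k}$ in $A$. Let $I$ be the set of fresh labels.

In $\tau_I(\nabla_A(P_1\parallel\dots\parallel P_k))$ a step is possible exactly when all components move along the projections of one transition of $\mathcal M$. The step then has the source, label and target of that transition. ∎

**Example 1.** Consider a register of $2\nu$ bits that is shifted by one position in every step. The incoming bit may depend on the whole register in an arbitrary way. Each half has only two possible successors, so Lemma 1 gives two components of size $O(2^\nu)$.

### 3.2 Windows

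The register decomposes well because each step brings in little new information. We now give every bounded LTS this property, up to bisimilarity.

Let $P$ be $(b,c)$-bounded with $N$ states, and let $1\le L\le R$. To provide the initial state with a history, add a path of $L$ fresh states that leads to it. Let $Q$ be the enlarged set of states. Number the outgoing transitions of each state by distinct elements of $\Sigma$.

Put $\nu=\lceil n\rceil+1$, so that $|Q|\le2^\nu$. Partition $\{1,\dots,\nu\}$ into intervals $B_t$, for $t\in\mathbb Z_L$, of length at most $\lceil\nu/L\rceil$. Consider functions $h_t:Q\to\{0,1\}^{B_t}$.

**Definition 2.** A *window* consists of a phase $t\in\mathbb Z_L$ and a path $q_0,\dots,q_L$ whose transitions have numbers $i_1,\dots,i_L$. Its *record* is the triple $(t,w,y)$, where $w\in\Sigma^{\mathbb Z_L}$ and $y\in\{0,1\}^\nu$ are given by
$$w_{t+s}=i_s,\qquad y|_{B_{t+s}}=h_{t+s}(q_s)\qquad(1\le s\le L).$$
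The set of last states of the windows with this record is denoted by $\mathrm{End}(t,w,y)$.

A window *slides* along a transition with number $i$ from $q_L$ to $q'$ by dropping $q_0$, appending $q'$ and incrementing the phase. Apart from the phase, the record changes only by the assignments
$$w_{t+1}:=i,\qquad y|_{B_{t+1}}:=h_{t+1}(q'). \tag{2}$$

**Lemma 2.** The functions $h_t$ can be chosen such that $|\mathrm{End}(t,w,y)|<\nu$ for all records.

*Proof.* Choose all their values independently and uniformly, and fix $(t,w,y)$. Given $t$ and $w$, a window is determined by its first state. Two such windows with different last states differ at every position, since they would stay together after meeting.

Hence $\nu$ such windows with distinct last states all produce $y$ with probability $2^{-\nu^2}$. It follows that $|\mathrm{End}(t,w,y)|\ge\nu$ has probability at most $\binom{|Q|}{\nu}2^{-\nu^2}\le1/\nu!$. There are only $Lb^L2^\nu=2^{O(\nu)}$ triples, so a union bound completes the proof. ∎

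**Theorem 1.** Fix $k\ge2$. For every integer $1\le L\le R$, every $(b,c)$-bounded LTS with $N$ states has a valid decomposition into $k$ components of size
$$O\!\left(n^{5/2}\,\big(N^{1+1/L}b^L\big)^{1/k}\right)$$
whose composition has $O(n^{3/2}Nb^L)$ states.

*Proof.* Fix the functions of Lemma 2 and an order on $Q$. We define an LTS $\mathcal M$ on the tuples $(t,w,y,g)$ with $1\le g\le|\mathrm{End}(t,w,y)|$. Such a tuple *represents* the $g$-th element $q$ of $\mathrm{End}(t,w,y)$.

For every transition $q\xrightarrow\alpha q'$, update the record by (2) and increment the phase. Sliding a window shows that $q'$ belongs to the End set of the new record. Give $\mathcal M$ an $\alpha$-transition to the tuple that has this record and represents $q'$. The initial tuple represents the initial state of $P$, using the window of phase $0$ along the added path.

By construction, representation is a bisimulation between $\mathcal M$ and $P$. Moreover, $\mathcal M$ has at most $Lb^L2^\nu\nu=O(n^{3/2}Nb^L)$ states.

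Now write each state as a $k$-tuple. Coordinate $j$ contains $t$, $g$, and those entries of $w$ and $y$ whose index is congruent to $j$ modulo $k$. Here the indices of $w$ are read as $0,\dots,L-1$. The coordinates together determine the state, and each takes at most
$$L\,\nu\,b^{L/k+1}\,2^{\nu/k+1}$$
values. By (2), a projection with a given source is determined by its multi-action, the new value of $g$, the number $i$ and at most $\nu/(kL)+2$ new bits. So each source has at most $c\,\nu\,b\,2^{\nu/(kL)+2}$ projections. Multiplying the two bounds and applying Lemma 1 proves the theorem. ∎

A longer window stores more history but changes fewer bits per step. By (1), the two costs balance at $L=L_0$.

## 4 Lower Bound

Storing the history may look like an artefact of the construction. We show that its cost cannot be avoided. For permutations $\pi=(\pi_1,\dots,\pi_b)$ of $Q=\{0,\dots,N-1\}$, consider the LPE
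$$\mathrm{Perm}_\pi(q)=a_1(q\approx0)\,.\,\mathrm{Perm}_\pi(\pi_1(q))+\dots+a_b(q\approx0)\,.\,\mathrm{Perm}_\pi(\pi_b(q))$$
with initial state $0$, where $\approx$ is the equality test. Its LTS is $(b,2b)$-bounded. Our results depend only on this LTS, so $q$ may be spread over several parameters in any way.

**Theorem 2.** For independent, uniformly random permutations the following holds with probability $1-o(1)$. The LTS $\mathrm{Perm}_\pi$ is minimal and has $N$ states. For every $k$ and every valid decomposition $P_1,\dots,P_k$ with $\sum_j|P_j|\le N/n^6$, there is an integer $1\le L\le R$ such that
$$\prod_{j=1}^k|P_j|\ \ge\ \frac{N^{1+1/L}\,b^L}{n^{21}}$$
and the composition has at least $Nb^L/n^{21}$ states.

*Proof outline.* Suppose that the composition has $NK$ states, and that the product of the component graphs has out-degree $D$. Choose $r$ such that $b^r$ slightly exceeds $K$. A small sample of states of the composition is then connected by many paths of length $r$.

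The component graphs and the sample can be described with few bits. They nevertheless confine the end of each of these paths to $D^r$ candidates. For random permutations this is possible only if $D^r$ is roughly $N$ or more, so the product has roughly $Nb^r\cdot N^{1/r}$ edges or more. The full proof in Appendix A also handles unequal degrees and overlapping paths. ∎

The theorem applies to minimised components as well, since these again form a valid decomposition.

**Corollary 1.** Fix $k\ge2$ and $c\ge2b$. Let $f(N)$ be the least number such that every $(b,c)$-bounded LTS with $N$ states has a valid decomposition into $k$ components of size at most $f(N)$. Then
$$n^{-21/k}\,(N4^\lambda)^{1/k}\ \le\ f(N)\ \le\ O\!\left(n^{5/2}\,(N4^\lambda)^{1/k}\right).$$

*Proof.* For the upper bound take $L=L_0$ in Theorem 1. For the lower bound take a process as in Theorem 2. If the total size of the components is at most $N/n^6$, apply that theorem and (1). Otherwise some component has size more than $N/(kn^6)$, which exceeds the claimed bound. ∎

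For fixed $k\ge2$, the two theorems also match for each value of $L$. Take any valid decomposition of a process as in Theorem 2. Some window decomposition has a largest component and a number of composition states that are both at most polylogarithmically larger. One takes the $L$ given by Theorem 2, or $L=1$ if the total size exceeds $N/n^6$.

In particular, components within a polylogarithmic factor of the optimum force $L\log b=(1+o(1))\lambda$. Their composition therefore has at least $N2^{(1-o(1))\lambda}$ states.

## 5 Comparison with the Cleave

A cleave has components $P_V$ and $P_W$, where $V$ and $W$ are sets of parameters that together contain all parameters. We need three of its properties [7, Definitions 11–13, Theorems 1 and 2].

**(C1)** Each transition of $P_U$, for $U\in\{V,W\}$, is labelled $\alpha|\mathsf{sync}^i_U(v)$ or $\alpha|\mathsf{tag}$, where $\alpha$ uses only original labels. The context communicates $\mathsf{sync}^i_V(v)$ with $\mathsf{sync}^i_W(v)$ and hides the result. It then allows the label multi-sets of the original summands, some of them also with one $\mathsf{tag}$, and hides $\mathsf{tag}$.

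**(C2)** If $x\to x'$ is a reachable transition of the LPE, then $x|_U$ and $x'|_U$ are states of $P_U$ that are equal or joined by a transition. This follows from the requirements SYN, IND and ORG.

**(C3)** For reachable $x$, the state $(x|_V,x|_W)$ of the composition is bisimilar to $x$.

All three persist when a state invariant is added, because an invariant holds in every reachable state. We call any valid decomposition of the form (C1) a *handshake decomposition*.

### 5.1 Random Processes

A standard counting argument shows that handshakes cannot achieve the bound of Theorem 1 in general.

**Proposition 1.** There is an $\varepsilon>0$ such that, with probability $1-o(1)$, every handshake decomposition of $\mathrm{Perm}_\pi$ has total size more than $\varepsilon N$. This includes all cleaves, with any invariant, before and after minimisation.

*Proof.* A component transition can take part in the composition only if its $\alpha$ is $\tau$ or one of the $2b$ actions of $\mathrm{Perm}_\pi$. Delete all other transitions.

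The composition is now determined by the two rooted graphs, the $\alpha$ and tag of each transition, the equalities between the pairs $(i,v)$, and a bounded amount of information on the allow set. Total size at most $\varepsilon N$ thus gives at most $2^{O(\varepsilon N\log N)}$ compositions up to isomorphism.

Bisimilar minimal LTSs are isomorphic. Each composition is therefore bisimilar to $\mathrm{Perm}_\pi$ for at most $N!$ of the tuples $\pi$ that yield a minimal LTS with $N$ states. By Theorem 2 there are $(1-o(1))(N!)^b$ such tuples. Since $b\ge2$, a sufficiently small $\varepsilon$ works. ∎

### 5.2 An Explicit Process

The cleave can also be far from optimal among handshake decompositions. Let $p$ be a prime with $2d<p\le4d$. Let $K$ be the $d\times d$ matrix over $\mathbb F_p$ with entries $K_{ij}=1/(i+j)$. This is a Cauchy matrix, so all its square submatrices are invertible. Consider the following LPE with $d$ parameters in $\mathbb F_p$, all initially zero:
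$$\begin{aligned}\mathrm{Mix}(x_1,\dots,x_d)={}&\mathsf{inc}(x_1\approx0)\,.\,\mathrm{Mix}(x_1+1,x_2,\dots,x_d)\\ {}+{}&\mathsf{rot}\,.\,\mathrm{Mix}(x_2,\dots,x_d,x_1)\\ {}+{}&\mathsf{mix}\,.\,\mathrm{Mix}(Kx).\end{aligned}$$

The first two summands reach all $N=p^d$ valuations. They also distinguish any two of them: rotate a coordinate in which they differ to the front, and increment it until it is zero in one of the two. Hence the LTS is minimal.

**Theorem 3.**

1. Every cleave of Mix, with any state invariant, has a component of size at least $N$. If $V$ and $W$ are disjoint, this remains true after minimisation.
2. Mix has a handshake decomposition with components of size $\sqrt N\cdot2^{O(\sqrt{\log N})}$, whose synchronisation actions carry $O(\sqrt{\log N})$ bits.

*Proof.* For part 1, assume by symmetry that $|V|\ge d/2$. The submatrix of $K$ with rows in $V$ and columns outside $V$ has full column rank. Hence $x\mapsto(x|_V,(Kx)|_V)$ is injective. By (C2), each of these $N$ pairs accounts for a state of $P_V$ if its entries are equal, and for a transition otherwise. So $|P_V|\ge N$.

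Now let $V$ and $W$ be disjoint, and let $u$ and $u'$ be bisimilar states of $P_V$. By congruence and (C3), the states $(u,z)$ and $(u',z)$ of Mix are bisimilar for any valuation $z$ of $W$. Thus $u=u'$, and $P_V$ is already minimal.

For part 2 we use windows with linear functions $h_t$. Each new block is then a sum of two short vectors, one known to each component. The details are in Appendix B. ∎

Since Mix is minimal, the exponent $1/2$ in part 2 cannot be improved.

## 6 Branching Bisimilarity

The factor $2^\lambda$ arises because every step must be matched by a single step. It disappears if the composition only has to be divergence-preserving branching bisimilar [5] to the process.

We use two standard facts about this equivalence. On LTSs without $\tau$ it coincides with strong bisimilarity. It is also preserved when transitions are routed to their targets through new states, provided that each new state has just one outgoing transition, labelled $\tau$, and the new states form no cycle.

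We also use Parker's theorem on shuffle-exchange networks [10]. It implies that every permutation of $\{0,1\}^\nu$ is a composition of $3\nu$ permutations, each of which maps every string $y_1\dots y_\nu$ to $y_2\dots y_\nu0$ or to $y_2\dots y_\nu1$.

**Theorem 4.** Modulo divergence-preserving branching bisimilarity, every $(b,c)$-bounded LTS with $N$ states has a decomposition into two components of size $O(\sqrt{N\log N})$. With probability $1-o(1)$, every two-component decomposition of $\mathrm{Perm}_\pi$ modulo this equivalence has a component of size $\Omega(\sqrt{N\log N})$.

*Proof.* Route the incoming transitions of each state through a binary tree of new states. This leaves $O(N)$ states, with in-degree and out-degree at most $b$. Name them by strings of length $\nu=n+O(1)$. By König's edge-colouring theorem, the transitions split into $b$ classes, each of which is a partial injection. Extend each class to a permutation and factor it by Parker's theorem.

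Rename each state $y$ to $(0,0,y)$. Subdivide every transition of class $i$ by states $(i,t,y)$ for $1\le t<3\nu$, where $y$ is the image of its source under the first $t$ factors. The first step keeps the multi-action and the others are labelled $\tau$. The factors are permutations, so different transitions receive different intermediate states. The equivalence is therefore preserved.

Write $t$ with two digits in base $\lceil\sqrt{3\nu}\rceil$. Give each of two coordinates the class, one digit and one half of $y$. A coordinate takes $O(\sqrt{Nn})$ values. In one step its digit is kept, incremented or reset, and its half of $y$ is shifted by one position. Each value is thus the source of $O(1)$ projections, and Lemma 1 gives the upper bound.

For the lower bound, two components of size at most $s$ have $2^{O(s\log s)}$ possible pairs of rooted graphs. Each pair admits at most $s^2$ joint moves, including those in which a component stays put. The composition is determined by the subset of the $2b+1$ possible multi-actions that it places on each move. This gives $2^{O(s^2)}$ compositions. As in Proposition 1, each serves at most $N!$ of the $(1-o(1))(N!)^b$ tuples $\pi$ that yield a minimal LTS with $N$ states. For small $\varepsilon$, only a vanishing fraction is served when $s^2\le\varepsilon N\log N$. ∎

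## 7 Conclusion

For bounded branching and a bounded number of actions, the worst-case size of a valid decomposition into a fixed number of components is now known up to polylogarithmic factors. With two components, the cleave can be almost quadratically larger than necessary, even within its own context. Theorem 3 traces this to property (C2), which forces the components to hold the current values of the parameters.

The optimum has two costs. The general construction needs the explicit state space and a large context. For random processes, optimal components also force a composition that is larger than the minimal LTS. The first cost vanishes for Mix because its updates are affine. It remains open which other succinctly described processes have handshake decompositions of size $N^{1/2+o(1)}$, and whether an explicit family attains the bound of Theorem 2.

## References

1. O. al Duhaiby and J. F. Groote. Distribution of behaviour into parallel communicating subsystems. EXPRESS/SOS 2019. arXiv:1905.12963.
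2. N. Alon and M. Capalbo. Optimal universal graphs with deterministic embedding. SODA 2008.
3. M. Bouwman, M. Laveaux, B. Luttik and T. A. C. Willemse. Decompositional branching bisimulation minimisation of monolithic processes. FACS 2022.
4. A. Gill. *Introduction to the Theory of Finite-State Machines*. McGraw-Hill, 1962.
5. R. van Glabbeek, B. Luttik and N. Trčka. Branching bisimilarity with explicit divergence. *Fundamenta Informaticae* 93, 2009.
6. J. Hartmanis and R. E. Stearns. *Algebraic Structure Theory of Sequential Machines*. Prentice-Hall, 1966.
7. M. Laveaux and T. A. C. Willemse. Decompositional minimisation of monolithic processes. arXiv:2012.06468, 2020.
8. M. Laveaux and T. A. C. Willemse. Decomposing monolithic processes in a process algebra with multi-actions. ICE 2021. arXiv:2110.00147.
9. F. Meyer auf der Heide, M. Storch and R. Wanka. Optimal tradeoffs between size and slowdown for universal parallel networks. *Theory of Computing Systems* 30:627–644, 1997.
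10. D. S. Parker. Notes on shuffle/exchange-type switching networks. *IEEE Transactions on Computers* C-29(3):213–222, 1980.
11. V. Teren, J. Cortadella and T. Villa. Decomposition of transition systems into sets of synchronizing state machines. arXiv:2106.13852, 2021.

## A Proof of Theorem 2

For a word $u$ over $\Sigma$, let $q\cdot u$ be the state reached from $q$ by applying the corresponding permutations in order. Let $q\cdot u^{-1}$ be the unique $p$ with $p\cdot u=q$. We identify the transitions of $\mathrm{Perm}_\pi$ with the pairs $(q,i)\in Q\times\Sigma$. Put
$$\eta=n^{-3},\qquad m=\lceil N/n^4\rceil,\qquad s=\lceil N/n^6\rceil .$$

We first establish two properties of random permutations. We then use them to analyse an arbitrary decomposition.

### A.1 Random Permutations

A state $q$ is *free* if the maps $u\mapsto q\cdot u$ and $u\mapsto q\cdot u^{-1}$ are injective on $\Sigma^R$. By padding words, they are then injective on $\Sigma^r$ for each $r\le R$.

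**Lemma 3.** With probability $1-o(1)$, the LTS $\mathrm{Perm}_\pi$ is minimal with $N$ states, and all but $\sqrt N$ of its states are free.

*Proof.* The probability that the permutations have a common non-trivial invariant set is at most $\sum_{1\le j\le N/2}\binom Nj^{1-b}=O(1/N)$. If they have none, every state reaches every other. For $q\ne q'$, a word that takes $q$ to $0$ takes $q'$ elsewhere, which proves minimality.

Fix $q$ and distinct $u,v\in\Sigma^R$. Follow both paths from $q$, revealing values of the permutations when they are first needed. If every revealed value is a state not visited before, the paths end in different states. Hence $q\cdot u=q\cdot v$ has probability at most $4R^2/(N-2R)$. The same holds backwards.

The expected number of states that are not free is therefore $O(R^2b^{2R})=N^{o(1)}$. Markov's inequality completes the proof. ∎

The *product* of directed graphs $G_1,\dots,G_k$ has tuples of vertices as its vertices, and tuples of edges as its edges. A *host* is such a product with at most $N^2$ edges, whose factors have a loop at every vertex and at most $s$ edges in total.

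We number the vertices of the factors consecutively. A host is then described by at most $s$ pairs of numbers up to $s$, together with the boundaries between the factors. So there are $2^{O(ns)}$ hosts, each with at most $N^2$ vertices.

**Definition 3.** A *predictor* consists of

- a host $G$ and positive integers $r\le R$ and $D$;
- a set $S\subseteq Q$ with $|S|\le s$ and a map $\sigma:S\to V(G)$;
- a set $Z\subseteq V(G)$ with $|Z|\le s$ and a map $\zeta:Z\to Q$.

For $p\in S$, the set $\mathrm{Pred}(p)$ consists of the states $\zeta(z)$ for which $G$ has a walk of length $r$ from $\sigma(p)$ to $z\in Z$ whose vertices all have out-degree at most $D$. A pair $(p,w)\in S\times\Sigma^r$ is a *hit* if $p\cdot w\in\mathrm{Pred}(p)$. The predictor *succeeds* for $\pi$ if the paths of its hits together use at least $mR$ transitions of $\mathrm{Perm}_\pi$.

Note that $\mathrm{Pred}(p)$ does not depend on $\pi$ and has at most $D^r$ elements.

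**Lemma 4.** With probability $1-o(1)$, every predictor that succeeds for $\pi$ satisfies $(bD)^r>N$.

*Proof.* Fix a predictor with $(bD)^r\le N$, and a linear order on $S\times\Sigma^r$. Suppose that it succeeds. Go through its hits in order, and keep a hit if its path uses a transition that no earlier kept path uses. The kept paths cover at least $mR$ transitions, so there are at least $m$ of them. Hence there is a set of $m$ pairs with the following property:

$(*)$ each pair is a hit and uses a transition not used by the earlier pairs of the set.

We bound the probability of $(*)$ for a fixed set of $m$ pairs. Follow their paths in order, revealing the target of a transition when it is first used. At most $mR\le N/2$ targets are revealed. Given the past, each is therefore uniform on at least $N/2$ states.

While following the path of $(p,w)$, call a state *dangerous* if some proper suffix of $w$, possibly empty, leads from it into $\mathrm{Pred}(p)$ along transitions revealed so far. There are $r$ such suffixes and each acts injectively. So at any moment at most $rD^r$ states are dangerous.

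Suppose that $(p,w)$ is a hit and reveals at least one transition. Let $e$ be the last transition it reveals. After its final use of $e$, the path uses only transitions that were revealed before $e$. Thus the target of $e$ was dangerous just before $e$ was revealed. The path reveals at most $r$ transitions, so this event has probability at most $2r^2D^r/N$, conditionally on the earlier paths.

Summing over all sets of $m$ pairs, the predictor succeeds with probability at most
$$\binom{sb^r}{m}\left(\frac{2r^2D^r}{N}\right)^m\le\left(\frac{2\mathrm e\,r^2s}{m}\cdot\frac{(bD)^r}{N}\right)^m\le4^{-m},$$
because $r^2s/m=O(1/n)$.

Finally, there are $2^{O(ns)}$ hosts and at most $RN$ relevant pairs $(r,D)$. There are at most $(N^3+1)^s$ choices for each of $(S,\sigma)$ and $(Z,\zeta)$. This makes $2^{O(ns)}=2^{o(m)}$ predictors, and a union bound proves the lemma. ∎

### A.2 From Decompositions to Predictors

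Fix $\pi$ satisfying the conclusions of Lemmas 3 and 4. Fix a valid decomposition with $\sum_j|P_j|\le N/n^6$. Let $G_j$ be the underlying graph of $P_j$, with a loop added at every state that lacks one. It has at most $|P_j|$ edges. Let $G$ be the product of these graphs, and let $X\subseteq V(G)$ be the set of states of the composition.

In a transition of the composition, each component takes a transition or stays put. Every such transition is therefore an edge of $G$. This is the only property of the context that we use.

By minimality, each $x\in X$ is bisimilar to exactly one state $\varphi(x)\in Q$, and $\varphi$ is onto. Thus
$$\prod_j|P_j|\ \ge\ |E(G)|\ \ge\ |X|\ \ge\ N. \tag{3}$$
For every $x\in X$ and $i\in\Sigma$, choose a successor $x\cdot i\in X$ with $\varphi(x\cdot i)=\varphi(x)\cdot i$. Extend this notation to words.

For the next two lemmas we assume
$$\prod_j|P_j|\le N^2\qquad\text{and}\qquad|X|\le N4^\lambda. \tag{4}$$
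In particular, $G$ is a host.

The *level* of $x\in X$ is the logarithm of its out-degree in $G$, rounded down. Levels lie in $\{0,\dots,\Lambda-1\}$, where $\Lambda=\lfloor2n\rfloor+1$. Let $X_\ell$ be the set of states of level $\ell$. A *section* is a map $\sigma:Q\to X$ with $\varphi(\sigma(q))=q$ for all $q$. Given $\sigma$ and $\ell$, a pair $(p,w)$ is *good* if the path from $\sigma(p)$ along $w$ visits only levels at most $\ell$ and ends in $X_\ell$.

**Lemma 5.** Assume (4). There is a level $\ell$ with $|X_\ell|\ge\eta N$ such that, for every $1\le r\le R$, some section makes at least a fraction $\eta$ of $Q\times\Sigma^r$ good.

*Proof.* Take any section $\sigma_0$. Choose $p\in Q$ and a word of length $\Lambda R$ uniformly at random. Let $x_0=\sigma_0(p),x_1,\dots,x_{\Lambda R}$ be the resulting path. Call $t\ge R$ a *peak* if none of $x_{t-R},\dots,x_{t-1}$ has a higher level than $x_t$.

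Every path has a peak. Indeed, start at $t=\Lambda R$ and, as long as $t$ is not a peak, move back at most $R$ positions to a strictly higher level. At most $\Lambda-1$ moves are possible, so $t\ge R$ throughout and the process stops at a peak.

Consequently there are fixed $t$ and $\ell$ such that, with probability at least $1/(\Lambda^2R)\ge\eta$, position $t$ is a peak of level $\ell$. Since words act as permutations, $\varphi(x_t)$ is uniform on $Q$. This gives $|X_\ell|\ge|\varphi(X_\ell)|\ge\eta N$.

Given $r$, by averaging we can fix the first $t-r$ letters to a word $u_0$ such that the event still has probability at least $\eta$. The equation $\sigma(p\cdot u_0)=\sigma_0(p)\cdot u_0$ defines a section. The state $p\cdot u_0$ and the next $r$ letters form a uniform element of $Q\times\Sigma^r$, which is good whenever the event occurs. ∎

**Lemma 6.** Assume (4), and let $\ell$ be as in Lemma 5. Some predictor with $D=2^{\ell+1}$ and $b^r\le b^2n^{20}|X_\ell|/N$ succeeds for $\pi$.

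*Proof.* Let $r_1$ and $r_2$ be the least integers with
$$b^{r_1}\ge n^{10},\qquad b^{r_2}\ge n^{10}|X_\ell|/N .$$
Both are positive. Their sum $r$ satisfies the claimed inequality, and (4) gives $r\le2\sqrt n+O(\log n)\le R$. Let $\sigma$ be the section that Lemma 5 provides for $r$.

The map $(q,u,v)\mapsto(q\cdot u^{-1},uv)$ is a bijection from $Q\times\Sigma^{r_1}\times\Sigma^{r_2}$ to $Q\times\Sigma^r$. Call $u$ *useful* for $q$ if at least a fraction $\eta/2$ of the words $v$ give a good pair. Call $q$ *rich* if at least a fraction $\eta/4$ of the words $u$ are useful for it.

By averaging, $u$ is useful for $q$ for at least a fraction $\eta/2$ of the pairs $(q,u)$. Hence at least a fraction $\eta/4$ of the states are rich. So at least $\eta N/4-\sqrt N\ge\eta N/5$ states are both rich and free.

Form $S$ from $s$ uniform samples of $Q$, and $Z$ from $s$ uniform samples of $X_\ell$, all independent. Consider the predictor with host $G$, integers $r$ and $D=2^{\ell+1}$, and maps $\sigma|_S$ and $\varphi|_Z$. Let $q$ be rich and free.

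- The states $q\cdot u^{-1}$ with $u$ useful are distinct, and there are at least $\eta b^{r_1}/4\ge n^6$ of them. So $S$ contains one with probability at least $1-1/\mathrm e$. Given such an $S$, fix one of them, say $p=q\cdot u^{-1}$.
- The states $\sigma(p)\cdot uv$ with $(p,uv)$ good lie in $X_\ell$. They are distinct, because their images $q\cdot v$ under $\varphi$ are distinct. There are at least $\eta b^{r_2}/2\ge n^6|X_\ell|/N$ of them. So $Z$ contains one with probability at least $1-1/\mathrm e$.

If both events occur, the corresponding pair $(p,uv)$ is a hit, and its path uses a transition that leaves $q$. Different states $q$ give different transitions. The expected number of transitions used by hits is therefore at least
$$(1-1/\mathrm e)^2\,\eta N/5\ \ge\ N/(13n^3)\ \ge\ mR .$$
Hence the predictor succeeds for some choice of $S$ and $Z$. ∎

*Proof of Theorem 2.* Minimality and the number of states are given by Lemma 3. If $\prod_j|P_j|>N^2$, then $L=1$ satisfies both inequalities of the theorem, by (3). If $|X|>N4^\lambda$, then $L=L_0$ does, by (1) and (3).

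Otherwise (4) holds. Take the predictor of Lemma 6. It satisfies
$$|X|\ \ge\ |X_\ell|\ \ge\ \frac{Nb^r}{b^2n^{20}},$$
and Lemma 4 gives $2^{\ell+1}>N^{1/r}/b$. Every vertex of $X_\ell$ has at least $2^\ell$ outgoing edges in $G$, so
$$\prod_j|P_j|\ \ge\ 2^\ell\,|X_\ell|\ \ge\ \frac{N^{1+1/r}\,b^r}{2b^3n^{20}} .$$
Since $2b^3\le n$ for large $N$, the choice $L=r$ satisfies both inequalities. ∎

## B Proof of Theorem 3, Part 2

The three updates $f_1,f_2,f_3$ of Mix are affine bijections of $\mathbb F_p^d$. Put
$$L=\lceil\sqrt n\rceil,\qquad \nu=d+\lceil3L/\log p\rceil .$$
Then $8^LN\le p^\nu\le p\,8^LN$, and $p=O(n)$. Partition $\{1,\dots,\nu\}$ into blocks $B_t$, for $t\in\mathbb Z_L$, of size at most $\lceil\nu/L\rceil$. We use windows and records as in Definition 2, now with $y\in\mathbb F_p^\nu$ and with independent, uniformly random linear maps $h_t:\mathbb F_p^d\to\mathbb F_p^{B_t}$. No fresh states are needed, since the updates are bijections.

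**Decoding.** For fixed $(t,w)$, the vector $y$ is an affine function of the first state of the window. Its linear part maps $z$ to the blocks $h_{t+s}(T_sz)$, for $1\le s\le L$, where each $T_s$ is an invertible matrix determined by $(t,w)$. For $z\ne0$ this image is uniform in $\mathbb F_p^\nu$.

The probability that the affine function fails to be injective for some $(t,w)$ is thus at most $L3^Lp^{d-\nu}\le L(3/8)^L<1$. Fix maps $h_t$ for which it is always injective. Composing an affine left inverse with the updates along the window gives affine maps $E_{t,w}$ such that every window with record $(t,w,y)$ ends in $E_{t,w}(y)$.

**Components.** Split $y$ into halves $y^1$ and $y^2$ of at most $\lceil\nu/2\rceil$ entries. Fix $t$, $w$ and a summand $i$. Consider the vector that consists of the next block $h_{t+1}(f_i(E_{t,w}(y)))$ and the first coordinate of $E_{t,w}(y)$. It is affine in $y$, so it can be written as $F_1(y^1)+F_2(y^2)$, where $F_1$ and $F_2$ depend on $(t,w,i)$.

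Component $j\in\{1,2\}$ has states $(t,w,y^j)$. For each $i$ and each pair $(z_1,z_2)$ with $z_j=F_j(y^j)$, it has a transition labelled $\mathsf{sync}^i_j(z_1,z_2)$. This transition applies (2) to the data held by the component, reading the new block from $z_1+z_2$, and then increments the phase. Component 1 also performs the visible action of summand $i$, and computes the argument of $\mathsf{inc}$ from the last entry of $z_1+z_2$.

Both components start from the record of one window that ends in the initial state. We compose them in the context (C1), with indices $1$ and $2$ in place of $V$ and $W$.

**Correctness.** Suppose that the components jointly hold the record of a window that ends in $x$. The context blocks every step of a single component. For each $i$ it permits exactly one joint step, namely the one with $z_1=F_1(y^1)$ and $z_2=F_2(y^2)$. This step carries the action of summand $i$ in $x$. It leads to the record of the window obtained by sliding to $f_i(x)$. Relating each record to the last state of its window is therefore a bisimulation.

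**Size.** Each component has at most $L3^Lp^{\lceil\nu/2\rceil}=\sqrt N\cdot2^{O(\sqrt n)}$ states. Each $z_j$ takes at most $p^{\lceil\nu/L\rceil+1}=2^{O(\sqrt n)}$ values. Hence every state has $2^{O(\sqrt n)}$ outgoing transitions, and every synchronisation action carries $O(\sqrt n)$ bits. ∎
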